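# Separating Computational and Statistical Differential Privacy from Injective One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghazi, Ilango, Kamath, Kumar, and Manurangsi (FOCS 2023) gave the first task that a single curator can solve with computational differential privacy (CDP) but not with statistical differential privacy (SDP). They used differing-inputs obfuscation, keyless collision-resistant hashing, and non-interactive witness indistinguishable proofs, and they asked which assumptions a separation really needs.

We show that, at a given privacy level, an injective one-way function is enough. For every constant $\varepsilon>0$ we give a polynomial-time partial function that an efficient $\varepsilon$-CDP mechanism computes exactly with probability $1-O(1/n)$. Every $(\varepsilon,n^{-8})$-SDP mechanism, regardless of running time, computes it with probability $O(1/n)$. The task is uniform, and the mechanism evaluates a single commitment. It resists subexponential adversaries if the one-way function does.

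We also prove two converses. Every separation by an efficient mechanism implies one-way functions. For computing a function, CDP can save at most a factor $1+o(1)$ in $\varepsilon$, and under exponential hardness every such factor is attained. In particular, our gap in $\varepsilon$ is smaller than that of Ghazi et al., and for tasks of this kind it has to be.

## I. Introduction

Differential privacy [DMNS06, DKM+06] requires that no test behave very differently on the outputs produced from two adjacent datasets. Its computational relaxation [BNO08, MPRV09] asks this only of efficient tests. When the data are split between two parties, the relaxation is known to help [MPRV09, MMP+10]. Its cryptographic cost is also fairly well understood there: accurate protocols for inner product imply key agreement [HMST22] and, at higher accuracy, oblivious transfer [HMS+25].

Much less is known for a single curator [Vad17, Section 10]. Groce, Katz, and Yerukhimovich [GKY11] showed that CDP does not help for low-dimensional numerical outputs. They also proved a barrier against black-box constructions from one-way functions and trapdoor permutations. Bun, Chen, and Vadhan [BCV16] used zaps and subexponentially secure one-way functions to build a task that is easy with CDP and computationally hard with SDP. That task still has an inefficient SDP mechanism.

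Ghazi et al. [GIK+23] were the first to rule out all SDP mechanisms. Their curator publishes an obfuscated circuit with a proof that it accepts a set of small diameter. The construction rests on three assumptions, two of which are nonstandard. The task is non-uniform, and privacy fails against quasi-polynomial adversaries. They ask whether these features can be avoided and, more broadly, raise the following question.

**Question 1** ([GIK+23, Section VIII]). *How much cryptography does it take to separate CDP from SDP for a single curator?*

*Our Contributions.* We answer Question 1, up to injectivity and uniformity, for separations at a given value of $\varepsilon$.

**Theorem 2** (Informal version of Theorems 3 and 4). *If injective one-way functions exist, then for every $\varepsilon>0$ some task has an efficient $\varepsilon$-CDP mechanism and no $(\varepsilon,1/\mathrm{poly})$-SDP mechanism. Conversely, any such task yields a one-way function.*

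The construction uses no obfuscation, proof system, or public-key primitive. The task is to evaluate a fixed polynomial-time function on a promised set of datasets. It is uniform, and the mechanism inherits the security level of the one-way function. Ghazi et al. suggested that packing lower bounds with superpolynomially many datasets might fail for CDP, and our lower bound is an example.

The result is weaker than theirs in one important respect. Their task defeats SDP for every constant $\varepsilon$, whereas ours becomes solvable once $\varepsilon$ grows by a suitable factor $1+o(1)$. We prove that this is true of every task with polynomially many correct answers (Theorem 5). We do not obtain their larger gap from one-way functions.

*Organization.* Section II gives an overview and the formal statements. Section III contains definitions, and Section IV defines the task. Section V gives the CDP mechanism and Section VI the SDP lower bound. Section VII combines them. Section VIII proves the two converses, and Section IX lists open problems.

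## II. Overview of the Results

### A. The Prefix Commitment Problem

Let $\mathsf{Com}(v,k)$ be a commitment to a message $v\in\{0,1\}^\ell$ with coins $k\in\{0,1\}^n$. Suppose that it is injective as a function of the pair $(v,k)$. Our task is roughly the following.

- **Given:** a dataset whose first record is $v$ and whose later records contain $v$ together with longer and longer prefixes of $k$. On average, each record reveals $\varepsilon/\ln 2$ new bits of $k$.
- **Output:** the string $\mathsf{Com}(v,k)$.

The adversary may know the whole dataset, including $k$. On these datasets, then, the commitment hides nothing. Hiding matters only on datasets far from the promise, where no accuracy is required.

### B. SDP Lower Bound

Delete the records one at a time, starting from the last. Each deletion lets the probability of an answer fall by a factor $e^{\varepsilon}$. It also multiplies the number of answers consistent with the remaining records by about $e^{\varepsilon}$. The two effects cancel, so a private mechanism must keep noticeable total probability on the consistent answers.

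Because they cancel at every step, the additive errors $\delta$ accumulate only polynomially. Group privacy applied to a single answer would instead require $\delta$ to be exponentially small.

When only the record $v$ is left, the mechanism must still output a commitment to $v$ with noticeable probability. All $2^\ell$ such one-record datasets are adjacent to the empty dataset, and their sets of commitments are disjoint. No distribution gives noticeable probability to all of these sets.

### C. A CDP Mechanism

The last step fails for efficient adversaries. A mechanism can spread the required probability evenly over the consistent answers. When only $v$ remains, this part of its output is a commitment to $v$ with uniform coins, which looks like a commitment to $0^\ell$. One distribution can therefore stand in for all $2^\ell$ of them.

To extend this idea to arbitrary datasets, we weight each pair $(v,k)$ by its distance from the input, as in the exponential mechanism [MT07]. These weights have too much total mass. We subtract from each one the weight of a pair that shares no record with the input. For a fixed $v$, the subtracted part is uniform over $k$, so hiding conceals its absence.

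Two adjacent datasets differ in a record that names a single $v$. Restoring the subtracted part for that $v$ alone makes their output distributions statistically $(\varepsilon,0)$-indistinguishable.

### D. Final Steps

Call a task a *function task* if every dataset either has exactly one correct answer or accepts all answers.

**Theorem 3** (Main Result). *Assume that injective one-way functions exist, and let $\varepsilon>0$ be a constant. There is a function task with a polynomial-time utility function such that:*

- *some polynomial-time $\varepsilon$-CDP mechanism is $(1-O(1/n))$-useful;*
- *every $\big((1+\frac{\log_2 n}{n})\varepsilon,\ n^{-8}\big)$-SDP mechanism has usefulness $O(1/n)$.*

*The promised datasets consist of $\Theta(n)$ records of $O(n)$ bits each. The task and mechanism are uniform whenever $\varepsilon$ is efficiently computable. If the one-way function is subexponentially secure, then privacy holds against circuits of size $2^{n^{\Omega(1)}}$ with additive error $2^{-n^{\Omega(1)}}$.*

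**Theorem 4** (Necessity). *Suppose an efficient $\varepsilon$-CDP mechanism is $\alpha$-useful for a task. Suppose also that, for some polynomial $p$ and all large $n$, no $(\varepsilon,1/p(n))$-SDP mechanism is $\alpha$-useful for it. Then there are one-way functions computable by polynomial-size circuits.*

**Theorem 5** (Size of the Gap). *Consider a task in which every dataset either has at most $\mathrm{poly}(n)$ correct answers or accepts all answers. If it has an $\alpha$-useful $\varepsilon$-CDP mechanism, then it has an $(\alpha-\mathrm{negl}(n))$-useful $((1+o(1))\varepsilon,\mathrm{negl}(n))$-SDP mechanism.*

Corollary 15 shows that, under exponential hardness, the $o(1)$ in Theorem 5 can tend to zero arbitrarily slowly.

### E. On the Cryptographic Assumption

Injective one-way functions are a standard assumption, implied for example by one-way permutations. We use the function as a black box.

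This is consistent with the barrier of [GKY11]. That argument lets the statistical mechanism sample the primitive privately, which presupposes that the task does not depend on the primitive. Our task, like that of [GIK+23], does depend on it.

## III. Preliminaries

A function is *negligible* if it is $n^{-\omega(1)}$. Adversaries are families of polynomial-size circuits. Constants hidden by asymptotic notation may depend on $\varepsilon$, and $n$ is assumed to be sufficiently large.

### A. Datasets, Mechanisms, and Usefulness

We follow the framework of [GIK+23]. A *dataset* is a multiset $x$ of records, viewed as a histogram, and $|x|$ is its size. Datasets $x,x'$ are *adjacent* if $\|x-x'\|_1=1$. Each task comes with a polynomial bound on the dataset size and on the lengths of records and outputs.

A *task* is given by a polynomial-time utility function $u_n(x,y)\in\{0,1\}$. A mechanism $M$ is *$\alpha$-useful* if $\Pr[u_n(x,M(x))=1]\ge\alpha$ for every $x$.

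### B. Notions of Differential Privacy

**Definition 6.** A mechanism $M$ is *$(\varepsilon,\delta)$-SDP* if, for all adjacent $x,x'$ and all tests $A$,
$$\Pr[A(M(x))=1]\le e^{\varepsilon}\Pr[A(M(x'))=1]+\delta. \tag{1}$$
An ensemble of mechanisms is *$\varepsilon$-CDP* if, for every sequence of adjacent pairs and every polynomial-size family $A$, inequality (1) holds with negligible $\delta$.

This is the indistinguishability-based notion of [MPRV09], which is also the one used in [GIK+23].

### C. Injective Commitments

**Definition 7.** An *injective commitment* is a polynomial-time injective map $\mathsf{Com}$ on $\{0,1\}^{\ell}\times\{0,1\}^n$, where $\ell=\ell(n)\le n$. It is *$(S,\eta)$-hiding* if, for every $v$ and uniform $k$, no circuit of size $S$ distinguishes $\mathsf{Com}(v,k)$ from $\mathsf{Com}(0^\ell,k)$ with advantage more than $\eta$.

**Fact 8** ([Blu81, GL89]). *If injective one-way functions exist, there is an injective commitment with $\ell=\lfloor\sqrt{n/2}\rfloor$ that is $(S,\mathrm{negl}(n))$-hiding for every polynomial $S$. If the function is subexponentially secure, the commitment is $(2^{n^{c}},2^{-n^{c}})$-hiding for some $c>0$.*

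We recall the construction, since we need injectivity in the coins as well as in the message. Let $g$ be the one-way function. Parse $k$ as $\ell$ pairs $(z_i,r_i)$ of $\ell$-bit strings, followed by unused bits. Output the unused bits and the triples
$$\big(g(z_i),\ r_i,\ \langle z_i,r_i\rangle\oplus v_i\big),\qquad i=1,\dots,\ell.$$
The output determines every $z_i$, and hence $k$ and $v$. Hiding follows from the Goldreich–Levin theorem and a hybrid argument.

## IV. Prefix Commitment Problem

Fix $\varepsilon>0$ and an injective commitment. We assume that $\varepsilon/\ln2$ is rational. Otherwise, for each $n$, replace $\varepsilon$ by such a number in $[\varepsilon-1/n,\varepsilon]$, which affects only the constants in our bounds. Set
$$s=\Big\lceil\frac{2\ln n}{\varepsilon}\Big\rceil,\qquad B=s+\Big\lceil\frac{3\ln n}{\varepsilon}\Big\rceil,\qquad H=\Big\lceil\frac{n\ln 2}{\varepsilon}\Big\rceil,\qquad L=H+B+1.$$
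Thus
$$L=\Theta(n),\qquad e^{-\varepsilon(B-s)}\le n^{-3},\qquad e^{\varepsilon B}=O(n^5),\qquad e^{\varepsilon(H-1)}\le 2^n\le e^{\varepsilon H}. \tag{2}$$

### A. The Tree of Records

For $1\le t\le L$, let $j_t=\min\{n,\lfloor\varepsilon(t-1)/\ln2\rfloor\}$. A *record* is a triple $(t,v,z)$ with $v\in\{0,1\}^\ell$ and $z\in\{0,1\}^{j_t}$. We call $t$ its *depth* and $v$ its *message*.

Together with a root at depth $0$, the records form a tree. The records of depth $1$ are the children of the root. For $t>1$, the parent of $(t,v,z)$ is $(t-1,v,z')$, where $z'$ is the prefix of $z$ of length $j_{t-1}$.

We have $j_1=0$, and $j_t=n$ for $t\ge H+1$. The leaves are therefore the triples $a=(L,v,k)$ with $k\in\{0,1\}^n$, and we write $\mathsf{Com}(a)=\mathsf{Com}(v,k)$.

For a node $r$, let $x_r$ be the dataset containing one copy of each record on the path from the root to $r$, including $r$. For the root, this is the empty dataset.

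**Definition 9** (Prefix Commitment Problem). If $x=x_a$ for a leaf $a$, then $u_n(x,y)=1$ exactly when $y=\mathsf{Com}(a)$. For every other dataset, $u_n(x,y)=1$ for all $y$.

This is a function task, and $u_n$ is computable in polynomial time. Any polynomial bound of at least $L$ on the dataset size will do.

### B. Geometry of the Tree

Let $N_t$ be the number of leaves below a node of depth $t$. Then $N_0=2^{\ell+n}$ and $N_t=2^{n-j_t}$ for $t\ge1$.

**Lemma 10.**

1. *For $1\le t\le L$, we have $N_t\ge e^{\varepsilon(L-B-1-t)}$.*
2. *For $1\le t\le L$, either $N_t=1$ or $N_t\le 2e^{\varepsilon(L-B-t)}$.*
3. *Distinct leaves $a,a'$ satisfy $\|x_a-x_{a'}\|_1\ge 2(B+1)$.*

*Proof.* Since $2^{j_t}\le e^{\varepsilon(t-1)}$, the bounds (2) give $N_t\ge e^{\varepsilon(H-t)}$, which is item 1. If $j_t<n$, then $2^{j_t}\ge e^{\varepsilon(t-1)}/2$, so $N_t\le2e^{\varepsilon(H+1-t)}$, which is item 2. Finally, the paths to distinct leaves differ at each of the depths $H+1,\dots,L$. ∎

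## V. CDP Mechanism for the Prefix Commitment Problem

**Theorem 11.** *There is a polynomial-time mechanism $M$ that is $(1-O(1/n))$-useful for the prefix commitment problem. If $\mathsf{Com}$ is $(S,\eta)$-hiding, then $M$ satisfies (1) for all circuits $A$ of size $S$, with $\delta=(1+e^\varepsilon)(\eta+2^{-n})$.*

### A. Additional Preliminaries: An Asymmetric Noise Distribution

Let $R$ be the integer-valued random variable with
$$\Pr[R=i]\ \propto\ \begin{cases}e^{-\varepsilon(i-s)}&\text{if } i\ge s,\\ e^{-\varepsilon(s-i)/2}&\text{if } i\le s.\end{cases}$$
The right tail matches the growth of the tree. The slower left tail leaves room for normalization errors. For all integers $i$ and $d$, the definition gives
$$e^{-\varepsilon}\le\frac{\Pr[R=i+1]}{\Pr[R=i]}\le e^{\varepsilon/2}, \tag{3}$$
$$\Pr[R\ge d]\le e^{-\varepsilon(d-s)}, \tag{4}$$
$$\Pr[R<0]=\Theta(e^{-\varepsilon s/2})=\Theta(1/n). \tag{5}$$
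By (3), shifting a set of integers by one changes its probability by a factor of at most $e^\varepsilon$. Also by (3),
$$\Pr[R<d]\le\Pr[R<d+1]\le e^{\varepsilon/2}\Pr[R<d]. \tag{6}$$

### B. The Mechanism

Let $x$ be any dataset. For a record $r$, let $m_x(r)$ be the number of records of $x_r$ that occur at least once in $x$. Put $D_x=L+|x|$. The distance from $x$ to the dataset of a leaf $a$ is then
$$d_x(a):=\|x-x_a\|_1=D_x-2m_x(a).$$

> **Algorithm 1: CDP mechanism $M$.**
>
> **Input:** a dataset $x$.
>
> 1. For each distinct record $r$ in $x$, with $t$ denoting its depth, compute
> $$p_r=N_t\cdot\Pr\big[D_x-2m_x(r)\le R<D_x-2m_x(r)+2\big].$$
> 2. Select at most one record, choosing each $r$ with probability $p_r$.
> 3. If $r$ was selected, choose a uniformly random leaf $a$ below $r$ and return $\mathsf{Com}(a)$.
> 4. Otherwise, return the *filler* $\mathsf{Com}(0^\ell,k)$ for a uniformly random $k$.

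We verify below that $\sum_r p_r\le1$. Step 3 only requires completing a prefix with random bits, so the algorithm can be implemented in polynomial time up to statistical distance $2^{-n}$. We analyze the exact version and add this error at the end.

Let $\mu_x(a)$ be the sum of $p_r/N_{\mathrm{depth}(r)}$ over the distinct records $r$ of $x$ on the path to $a$. This is the probability that Step 3 chooses $a$. Along that path, $m_x(r)$ takes each of the values $1,\dots,m_x(a)$ once, so the intervals in Step 1 fit together and
$$\mu_x(a)=\Pr[d_x(a)\le R<D_x]. \tag{7}$$

Define
$$d_x^*=\min_a d_x(a),\qquad f_x=2^n\Pr[R\ge D_x].$$
The quantity $f_x$ is the mass needed to remove the upper limit in (7) for all leaves with one given message. The next lemma shows that the filler can always supply it.

**Lemma 12.** *Uniformly over all datasets $x$, we have $f_x\le n^{-3}$ and*
$$1-f_x-\sum_a\mu_x(a)=\big(1\pm O(1/n)\big)\Pr[R<d_x^*].$$
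*In particular, the left side is positive, and $\sum_r p_r=\sum_a\mu_x(a)<1$.*

*Proof.* By (4) and (2),
$$f_x\le e^{\varepsilon H}e^{-\varepsilon(L-s)}\le e^{-\varepsilon(B-s)}\le n^{-3}.$$
Let $a^*$ be a leaf with $d_x(a^*)=d_x^*$. By (7), $\mu_x(a^*)$ is within $n^{-3}$ of $\Pr[R\ge d_x^*]$.

We claim that the other leaves have total weight $O(n^{-2})$. A leaf of positive weight has a record of $x$ on its path. Charge it to the deepest such record. Write $h=\max\{0,|x|-2L\}$, and consider the leaves $a\ne a^*$ charged to a fixed record of depth $t$.

- Suppose $N_t>1$. Each such leaf has $m_x(a)\le\min\{t,|x|\}$, so
$$d_x(a)=(L-m_x(a))+(|x|-m_x(a))\ge L-t+h.$$
By (4) and Lemma 10(2), their total weight is at most
$$2e^{\varepsilon(L-B-t)}\,e^{-\varepsilon(L-t+h-s)}\le2n^{-3}e^{-\varepsilon h}.$$

- Suppose $N_t=1$. Then there is at most one such leaf $a$. Since $d_x(a)\ge d_x(a^*)$, Lemma 10(3) and the triangle inequality give $d_x(a)\ge B$. Also, $d_x(a)\ge|x|-L\ge B+|x|-2L$. Thus $d_x(a)\ge B+h$, and by (4) its weight is at most $n^{-3}e^{-\varepsilon h}$.

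The dataset has at most $2L+h$ distinct records. The total weight charged is therefore at most
$$2n^{-3}(2L+h)e^{-\varepsilon h}\le 2n^{-3}(2L+1/\varepsilon)=O(n^{-2}).$$
It follows that $1-f_x-\sum_a\mu_x(a)=\Pr[R<d_x^*]\pm O(n^{-2})$. Since $d_x^*\ge0$, (5) gives $\Pr[R<d_x^*]=\Omega(1/n)$, which completes the proof. ∎

### C. Privacy and Usefulness

For each message $v$ we define a hybrid mechanism $M^v$. On input $x$, it returns $\mathsf{Com}(a)$ for a leaf $a$ chosen with probability
$$\mu_x^v(a)=\begin{cases}\Pr[R\ge d_x(a)]&\text{if }a\text{ has message }v,\\ \mu_x(a)&\text{otherwise.}\end{cases}$$
With the remaining probability it returns the filler. There are $2^n$ leaves with message $v$, so this remaining probability is $1-f_x-\sum_a\mu_x(a)$, which is positive by Lemma 12.

**Lemma 13.** *Let $x,x'$ be adjacent datasets that differ in a record with message $v$. Then for every event $E$,*
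$$\Pr[M^v(x)\in E]\le e^\varepsilon\Pr[M^v(x')\in E].$$

*Proof.* Both distributions are mixtures of the same components: a point mass for each leaf, and the filler. It suffices to show that each mixture weight changes by a factor of at most $e^\varepsilon$.

- Let $a$ have message $v$. Then $|d_x(a)-d_{x'}(a)|\le1$, and (3) applies to $\Pr[R\ge d_x(a)]$.

- Let $a$ have a different message. The differing record is not on its path, so $m_x(a)=m_{x'}(a)$. Both endpoints of the interval in (7) therefore move by one in the same direction, and (3) applies again.

- For the filler, note that $|d_x^*-d_{x'}^*|\le1$. By Lemma 12 and (6), its weight changes by a factor of at most $e^{\varepsilon/2}(1+O(1/n))\le e^\varepsilon$. ∎

*Proof of Theorem 11.* On a promised dataset $x=x_a$, equations (7) and (5) and Lemma 12 show that the answer is correct with probability at least
$$\mu_x(a)\ge1-\Pr[R<0]-f_x=1-O(1/n).$$

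For privacy, let $x,x'$ differ in a record with message $v$. The distribution $M^v(x)$ is obtained from $M(x)$ by replacing mass $f_x$ of the filler $\mathsf{Com}(0^\ell,k)$ with $\mathsf{Com}(v,k)$, where $k$ is uniform in both cases. A circuit $A$ of size $S$ therefore distinguishes $M(x)$ from $M^v(x)$ with advantage at most $f_x\eta\le\eta$. The same holds for $x'$. By Lemma 13,
$$\begin{aligned}\Pr[A(M(x))=1]&\le\Pr[A(M^v(x))=1]+\eta\\&\le e^\varepsilon\Pr[A(M^v(x'))=1]+\eta\\&\le e^\varepsilon\Pr[A(M(x'))=1]+(1+e^\varepsilon)\eta.\end{aligned}$$
Finite-precision sampling adds at most $(1+e^\varepsilon)2^{-n}$. ∎

## VI. SDP Lower Bound for the Prefix Commitment Problem

The proof is a packing argument (see [HT10]), applied one level of the tree at a time. Strings that agree on prefixes also appear, in a different way, in the lower bound of [BNSV15] for the interior point problem.

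**Theorem 14.** *Let $0\le\beta\le1$. If a $((1+\beta)\varepsilon,\delta)$-SDP mechanism is $\alpha$-useful for the prefix commitment problem, then*
$$\alpha\le O(n^{5+5\beta})\cdot2^{\beta n}\cdot(2^{-\ell}+n\delta).$$

*Proof.* Let $M'$ be the mechanism, and put $\varepsilon'=(1+\beta)\varepsilon$. For a node $r$, define
$$Y_r=\{\mathsf{Com}(a):a\text{ is a leaf below }r\}.$$
Let $q_t$ be the average of $\Pr[M'(x_r)\in Y_r]$ over the nodes $r$ of depth $t$. Then $q_0\le1$ and $q_L\ge\alpha$.

A node $r$ of depth $t-1$ has $b=N_{t-1}/N_t$ children $r_1,\dots,r_b$. Each $x_{r_i}$ is adjacent to $x_r$. Since $\mathsf{Com}$ is injective, the sets $Y_{r_i}$ partition $Y_r$. Hence
$$\sum_{i=1}^b\Pr[M'(x_{r_i})\in Y_{r_i}]\le e^{\varepsilon'}\Pr[M'(x_r)\in Y_r]+b\delta.$$
Averaging over $r$ and dividing by $N_{t-1}$ gives
$$\frac{q_t}{N_t}\le e^{\varepsilon'}\frac{q_{t-1}}{N_{t-1}}+\frac{\delta}{N_t}.$$
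Since $N_L=1$, iterating this inequality yields
$$\alpha\le\frac{e^{\varepsilon'L}}{N_0}+\delta\sum_{t=1}^L\frac{e^{\varepsilon'(L-t)}}{N_t}.$$
By Lemma 10(1), $e^{\varepsilon(L-t)}/N_t\le e^{\varepsilon(B+1)}$ for every $t\ge1$. Also $N_0=2^\ell N_1$. Therefore
$$\alpha\le e^{\beta\varepsilon L}\,e^{\varepsilon(B+1)}\big(e^\varepsilon2^{-\ell}+L\delta\big).$$
The theorem follows because, by (2), $e^{\varepsilon B}=O(n^5)$, $e^{\varepsilon L}=O(2^nn^5)$, and $L=O(n)$. ∎

## VII. Putting Things Together: Proof of Theorem 3

*Proof of Theorem 3.* Instantiate Definition 9 with the commitment of Fact 8. Theorem 11 gives the CDP mechanism, including the claim about subexponential adversaries.

For the lower bound, apply Theorem 14 with $\beta=(\log_2n)/n$ and $\delta=n^{-8}$. Then $2^{\beta n}=n$, $n^{5\beta}=O(1)$, and $2^{-\ell}$ is negligible. The usefulness is therefore at most $O(n^6)\cdot O(n^{-7})=O(1/n)$. ∎

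A stronger commitment widens the gap in $\varepsilon$.

**Corollary 15.** *Suppose there is an injective commitment with $\ell=n$ that is $(2^{\gamma n},2^{-\gamma n})$-hiding for some constant $\gamma\in(0,1)$.*

1. *The mechanism $M$ satisfies (1) against circuits of size $2^{\gamma n}$ with $\delta=O(2^{-\gamma n})$. For the same $\delta$ and any constant $0\le\beta<\gamma$, every $((1+\beta)\varepsilon,\delta)$-SDP mechanism has usefulness $2^{-\Omega(n)}$.*
2. *For every function $\beta(\lambda)=o(1)$, there is a function task with security parameter $\lambda$ that has an efficient $(1-o(1))$-useful $\varepsilon$-CDP mechanism, while every $((1+\beta)\varepsilon,\lambda^{-2})$-SDP mechanism has usefulness $o(1)$.*

*Proof.* Item 1 follows directly from Theorems 11 and 14.

For item 2, we may increase $\beta$ so that $\beta\ge1/\log_2\lambda$. Take $n=\lceil(\log_2\lambda)/\beta\rceil$. Then $2^{\gamma n}=\lambda^{\omega(1)}$, so Theorem 11 gives CDP with security parameter $\lambda$. Also $n=O(\log^2\lambda)$ and $2^{\beta n}\le2\lambda$. Theorem 14 thus bounds the usefulness by $\mathrm{polylog}(\lambda)/\lambda$. ∎

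## VIII. Two Converses

### A. One-Way Functions Are Necessary

The argument adapts to $\varepsilon>0$ the principle, due to Goldreich [Gol90], that a gap between computational and statistical indistinguishability implies one-way functions. We use the following result of Impagliazzo and Luby. Their construction is black-box, so it applies to circuit families.

**Fact 16** ([IL89]). *Let $g_n$ be computable by polynomial-size circuits, let $z$ be a uniform input, and let $\eta=1/\mathrm{poly}(n)$. Suppose that for every randomized polynomial-size family $I$ and all large $n$, the pairs $(z,g_n(z))$ and $(I(g_n(z)),g_n(z))$ have statistical distance more than $\eta$. Then there are one-way functions computable by polynomial-size circuits.*

*Proof of Theorem 4.* Let $M$ be the CDP mechanism, and put $\delta=1/p(n)$. Since $M$ is $\alpha$-useful, it is not $(\varepsilon,\delta)$-SDP. So for all large $n$ there are adjacent datasets $x^0,x^1$ whose output distributions $P_0,P_1$ satisfy
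$$\sum_y\big(P_0(y)-e^\varepsilon P_1(y)\big)_+>\delta.$$
Define $g_n(b,\rho)=M(x^b;\rho)$, where $b$ is a bit and $\rho$ denotes the coins of $M$. We verify the hypothesis of Fact 16 with $\eta=\delta/(8(1+e^\varepsilon))$.

Let $\nu=(P_0+P_1)/2$, $\pi(y)=P_0(y)/(2\nu(y))$, and $c=e^\varepsilon/(1+e^\varepsilon)$. Every randomized test $A$ satisfies
$$\Pr_{P_0}[A=1]-e^\varepsilon\Pr_{P_1}[A=1]=2(1+e^\varepsilon)\,\mathbb E_{y\sim\nu}\big[A(y)(\pi(y)-c)\big]. \tag{8}$$
In particular, $2(1+e^\varepsilon)\,\mathbb E_\nu[(\pi-c)_+]>\delta$.

Suppose some $I$ achieves statistical distance at most $\eta$ for infinitely many $n$. Let $\pi_I(y)$ be the probability that the first bit of $I(y)$ is $0$. For these $n$, we have $\mathbb E_\nu|\pi_I-\pi|\le\eta$. Running $I(y)$ independently $\lceil\eta^{-2}\rceil$ times gives an empirical frequency $\hat\pi(y)$ with $\mathbb E|\hat\pi-\pi|\le2\eta$.

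Let $A$ accept when $\hat\pi(y)>c$. Pointwise,
$$A(y)(\pi(y)-c)\ge(\pi(y)-c)_+-|\hat\pi(y)-\pi(y)|.$$
The left side of (8) is then more than $\delta-4(1+e^\varepsilon)\eta=\delta/2$ for infinitely many $n$. Since $A$ has polynomial size, this contradicts CDP. ∎

### B. The Gap for Tasks with Few Answers

We discard each output with a probability that depends smoothly on how rare it is. What survives is essentially determined by the frequent outputs, and a small circuit can store all of those.

**Lemma 17.** *Let $\tau,\beta\in(0,1]$, and let $P_x$ be the output distribution of a mechanism on $x$. Suppose that*
$$P_x(T)\le e^\varepsilon P_{x'}(T)+(e^\varepsilon-1)\tau \tag{9}$$
*whenever $x,x'$ are adjacent and either $T$ or its complement has at most $1/\tau$ elements. Define*
$$w_x(y)=\Big(\frac{P_x(y)+\tau}{\sqrt\tau}\Big)^{\beta},\qquad\theta_x(y)=\frac{w_x(y)}{1+w_x(y)}.$$
*Let $M'(x)$ draw $y\sim P_x$, return $y$ with probability $\theta_x(y)$, and return $\bot$ otherwise. Then:*

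1. *$M'$ is $\big((1+\beta)\varepsilon,\ 3e^{2\varepsilon}(2\sqrt\tau)^\beta\big)$-SDP.*
2. *Every set $Y$ of at most $K$ outputs satisfies $\Pr[M'(x)\in Y]\ge P_x(Y)-(K\sqrt\tau)^\beta$.*

*Proof.* Let $x,x'$ be adjacent. Applying (9) to singletons gives $P_x(y)+\tau\le e^\varepsilon(P_{x'}(y)+\tau)$, and the same holds with $x$ and $x'$ exchanged. Thus $w_x(y)$, $\theta_x(y)$, and $1-\theta_x(y)$ each change by a factor of at most $e^{\beta\varepsilon}$ when $x$ is replaced by $x'$.

Fix an event $E$, and let
$$G_x(y)=\theta_x(y)\,\mathbf 1[y\in E]+(1-\theta_x(y))\,\mathbf 1[\bot\in E].$$
Then $\Pr[M'(x)\in E]=\mathbb E_{P_x}G_x$, and $G_x\le e^{\beta\varepsilon}G_{x'}$ pointwise.

Let $F=\{y:P_{x'}(y)>\tau\}$, so that $|F|\le1/\tau$, and put $\xi=(2\sqrt\tau)^\beta$. Define $\tilde G$ to equal $G_{x'}$ on $F$ and the constant $\mathbf 1[\bot\in E]$ elsewhere. Outside $F$ we have $\theta_{x'}\le\xi$, so $|\tilde G-G_{x'}|\le\xi$ everywhere.

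For $z\in(0,1]$, the level set $\{\tilde G\ge z\}$ is a subset of $F$ or the complement of one. Integrating (9) over these level sets gives
$$\mathbb E_{P_x}\tilde G\le e^\varepsilon\,\mathbb E_{P_{x'}}\tilde G+e^\varepsilon\tau.$$
Combining the bounds,
$$\Pr[M'(x)\in E]\le e^{(1+\beta)\varepsilon}\Pr[M'(x')\in E]+e^{\beta\varepsilon}\big(e^\varepsilon\xi+e^\varepsilon\tau+\xi\big).$$
Since $\tau\le\xi$, item 1 follows.

For item 2, restrict to the elements of $Y$ with $P_x(y)>0$. The probability lost is at most
$$\sum_{y\in Y}\frac{P_x(y)}{w_x(y)}\le\tau^{\beta/2}\sum_{y\in Y}P_x(y)^{1-\beta}\le\tau^{\beta/2}K^\beta,$$
where the last step is Hölder's inequality. ∎

*Proof of Theorem 5.* Fix a constant $c$. Membership in a set of at most $n^c$ outputs can be tested by a polynomial-size circuit. By CDP, applied to the worst adjacent pair and the worst set for each $n$, inequality (9) holds with $\tau=n^{-c}$ for all large $n$.

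This is true for every constant $c$. Hence (9) also holds with $\tau=n^{-c_n}$ for some sequence $c_n\to\infty$. Apply Lemma 17 with $\beta=c_n^{-1/2}=o(1)$, and replace $\bot$ by a fixed output. Since $\tau^{\beta/2}=n^{-\sqrt{c_n}/2}$ is negligible and $K=\mathrm{poly}(n)$, both the additive privacy error and the loss in usefulness are negligible. ∎

## IX. Conclusion and Discussion

At a given privacy level, injective one-way functions suffice to separate CDP from SDP, and one-way functions are necessary. For function tasks, CDP saves at most a factor $1+o(1)$ in $\varepsilon$, and under exponential hardness this bound cannot be improved.

The main remaining question is whether one-way functions can give a separation against every constant $\varepsilon$, as the assumptions of [GIK+23] do. By Theorem 5, such a task must have superpolynomially many correct answers on some dataset that does not accept every answer.

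We also do not know whether injectivity can be removed. Theorem 14 needs distinct coins to give distinct commitments, which ordinary statistical binding does not guarantee.

Finally, our task mentions the commitment, and its records come from an exponentially large universe. It does not settle whether the low diameter set problem of [GIK+23] has a CDP mechanism on the whole hypercube.

## References

[BCV16] M. Bun, Y.-H. Chen, and S. Vadhan. Separating computational and statistical differential privacy in the client-server model. In *TCC*, 2016.

[Blu81] M. Blum. Coin flipping by telephone. In *CRYPTO*, 1981.

[BNO08] A. Beimel, K. Nissim, and E. Omri. Distributed private data analysis: Simultaneously solving how and what. In *CRYPTO*, 2008.

[BNSV15] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In *FOCS*, 2015.

[DKM+06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

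[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[GIK+23] B. Ghazi, R. Ilango, P. Kamath, R. Kumar, and P. Manurangsi. Towards separating computational and statistical differential privacy. In *FOCS*, 2023. arXiv:2301.00104.

[GKY11] A. Groce, J. Katz, and A. Yerukhimovich. Limits of computational differential privacy in the client/server setting. In *TCC*, 2011.

[GL89] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

[Gol90] O. Goldreich. A note on computational indistinguishability. *Information Processing Letters*, 34(6), 1990.

[HMS+25] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, and C. Yan. Mildly accurate computationally differentially private inner product protocols imply oblivious transfer. arXiv:2502.15629, 2025.

[HMST22] I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia. On the complexity of two-party differential privacy. In *STOC*, 2022.

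[HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[IL89] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. In *FOCS*, 1989.

[MMP+10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

[MPRV09] I. Mironov, O. Pandey, O. Reingold, and S. Vadhan. Computational differential privacy. In *CRYPTO*, 2009.

[MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[Vad17] S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*. Springer, 2017.
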